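\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Mixed Hegselmann-Krause Dynamics: clustering is undecidable in the cyclic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Hegselmann-Krause (HK) model, an agent replaces its opinion by the average of the opinions within a common confidence bound. The agents form small separated clusters in polynomial time if they all update at once, and in polynomial expected time if one uniformly random agent updates at each step. Li extended the second statement to the mixed model with independent and identically distributed update sets. We show that independence cannot be traded for a regular schedule. If the agents update one at a time in a fixed cyclic order, then eight agents in the plane may never cluster. Moreover, for some fixed number of agents in some fixed dimension, it is undecidable whether a given rational initial state ever clusters, and the clustering time has no computable bound when it is finite. On the line, cyclic updates always cluster in polynomial time. Finally, even with independent update sets, clustering in the plane can fail with positive probability if the degrees of stubbornness may depend on future update sets.
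\end{abstract}

\maketitle

\section{Introduction}
The Hegselmann-Krause (HK) model \cite{hk} has agents $i\in[n]=\{1,\ldots,n\}$ with opinions $x_i(t)\in\mathbf R^d$ and a confidence bound $\epsilon>0$. Agent $i$ \emph{sees} the agents in
$$N_i(t)=\{j\in[n]:\norm{x_i(t)-x_j(t)}\le\epsilon\},$$
itself included. In the mixed model of Li \cite{mhk,nd}, it also has a degree of stubbornness $\alpha_i(t)\in[0,1]$, and
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t).
\end{equation}
Call $U_t=\{i:\alpha_i(t)<1\}$ the \emph{update set}. When $\alpha_i(t)=0$ for all $i\in U_t$, the model \eqref{model} is
\begin{itemize}
\item the \emph{synchronous} HK model if $U_t=[n]$,
\item the \emph{asynchronous} HK model if the $U_t$ are independent uniformly random singletons, and
\item the \emph{cyclic} HK model if $U_t=\{1+(t\bmod n)\}$.
\end{itemize}

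\begin{definition}
The \emph{profile} $\mathscr G(t)$ is the graph on $[n]$ joining distinct agents that see each other. A component is \emph{$\delta$-trivial} if its opinions have diameter at most $\delta$. The \emph{clustering time} is
$$\tau_\delta=\inf\{t\ge0:\text{all components of $\mathscr G(t)$ are $\delta$-trivial}\}.$$
\end{definition}

Our starting point is the following statement.

\begin{theorem}[{\cite[Theorem 4 and Corollary 2]{nd}}]\label{li}
Let the $U_t$ be independent and identically distributed, with a support containing a partition $K_1,\ldots,K_s$ of $[n]$. Suppose that $\alpha_i(t)\le\gamma<1$ whenever $i\in U_t$. Then $\tau_\delta<\infty$ almost surely, and
$$E(\tau_\delta)\le\frac{n^{10}(\epsilon/\delta)^2}{8(1-\gamma)^2\min_jP(U_0=K_j)}.$$
\end{theorem}

The argument in \cite{nd} tacitly takes $U_t$ to be independent of $x(t)$, a point to which we return in Theorem \ref{future}. Randomness is used there to give every block $K_j$ a chance to act. It is therefore natural to ask whether the blocks could simply take turns.

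The known bounds suggest that they could. The synchronous model freezes in $O(n^4)$ steps in every dimension \cite{mar}, and its worst case on the line is $\Theta(n^3)$ \cite{bbcn,yg}. For the asynchronous model and $\delta\le\epsilon/2$, the bound of \cite{eb} was improved to $E(\tau_\delta)=O(n^3(n^2+(\epsilon/\delta)^2))$ in \cite{ber}. The examples of unbounded times or of nonconvergence that we know alter the interaction itself, through a social network \cite{pft}, a circular opinion space \cite{hmw}, or unequal confidence bounds \cite{et,how}. We alter only the order of the updates.

The closest earlier work is that of Chazelle \cite{cha}, who showed that diffusive influence systems are Turing-complete. There the weights and the rules for choosing neighbors are designed for the simulation, whereas here only the initial opinions are free. We borrow three ideas from \cite{cha}: mirrored copies of agents, computation on a shrinking scale, and pairs that oscillate at the critical distance from another agent. In optimization, Powell \cite{pow} showed that cyclic coordinate descent can fail to approach a stationary point, and Theorem \ref{plane} is in that spirit.

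\section{Main results}

\begin{theorem}\label{plane}
The cyclic HK model with eight agents in $\mathbf R^2$ has an initial state for which $\tau_\delta=\infty$ for all $\delta<\epsilon/2$. The profile changes infinitely often, and the opinions converge to a state that is not steady. Also, for all $\delta<\epsilon/2$ and $t_0<\infty$, we have $\tau_\delta\ge t_0$ on a nonempty open set of initial states.
\end{theorem}

Thus no function of $n$ and $\epsilon/\delta$ bounds the clustering time, even if a null set of initial states is discarded. Starting the cycle at a uniformly random agent gives the following.

\begin{corollary}
For $n=8$, $d=2$, $\gamma=0$ and $\delta<\epsilon/2$, there are an initial state and a stationary irreducible Markov chain $(U_t)$, uniform on the singletons, such that $P(\tau_\delta=\infty)\ge1/8$.
\end{corollary}

The second dimension is needed.

\begin{theorem}\label{line}
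Let $d=1$, let $K_1,\ldots,K_s$ partition $[n]$, and let $U_t=K_{1+(t\bmod s)}$. If $\alpha_i(t)\le\gamma<1$ whenever $i\in U_t$, then
$$\tau_\delta\le s\bigg(n+\frac{n^4\max\{(\epsilon/\delta)^2,4n^2\}}{(1-\gamma)^2}\bigg).$$
\end{theorem}

After Theorem \ref{plane}, one might still hope to recognize the bad initial states, or to bound $\tau_\delta$ for the other states in terms of their precision. Our main theorem rules out both.

\begin{theorem}\label{main}
There are integers $n$ and $d$ such that the following hold for the cyclic HK model with $\epsilon=1$ and any fixed $0<\delta\le1$.
\begin{enumerate}
\item No algorithm decides, given $x(0)\in(\mathbf Q^d)^n$, whether $\tau_\delta<\infty$.
\item No computable function $F$ on $(\mathbf Q^d)^n$ satisfies $\tau_\delta\le F(x(0))$ whenever $\tau_\delta<\infty$.
\end{enumerate}
\end{theorem}

The integers $n$ and $d$ that we obtain are large. The last result shows that the tacit assumption in Theorem \ref{li} cannot be omitted.

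\begin{theorem}\label{future}
Let $0<\gamma<1$, $n=18$ and $d=2$. There is a partition $\{K_1,K_2\}$ of $[n]$ with the following property. If the $U_t$ are independent and uniform on $\{K_1,K_2\}$, then there are a deterministic initial state and degrees of stubbornness, depending on future update sets, such that $\alpha_i(t)\le\gamma$ for all $i\in U_t$ and $P(\tau_\delta=\infty)>0$ for all $\delta\le\epsilon$.
\end{theorem}

\section{The mixed model}
By scaling, we take $\epsilon=1$. A \emph{round} is one pass through a cyclic schedule, and the \emph{turn} of an agent is the time at which it updates. Seeing is symmetric at each instant, but two agents have different turns. One of them may therefore see the other at each of its turns and never be seen at the other's turn. All our examples use this.

\begin{proof}[\bf Proof of Theorem \ref{plane}]
Let $0<\lambda\le1/100$ and consider the following state.
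$$\begin{array}{c|rrrrrrrr}
\text{agent}&1&2&3&4&5&6&7&8\\ \hline
\text{first coordinate}&-5/4&-5/4&5/4&5/4&-1/4&1/4&0&0\\
\text{second coordinate}/\lambda&-32&16&64&-32&4&-8&4&1
\end{array}$$
We claim that one round replaces $\lambda$ by $\lambda/4$. Within each of the sets $\{1,2\}$, $\{3,4\}$ and $\{5,6,7,8\}$, all agents see each other. The only other possible edges join $5$ to $1$ or $2$, and $6$ to $3$ or $4$. Such an edge is present exactly when the two second coordinates agree.

At their turns, agents $1,2,3,4$ have no such edge. In units of $\lambda$, their second coordinates become $-8,4,16,-8$. Now agent $5$ sees $2$ but not $1$, and agent $6$ sees $4$ but not $3$. The new second coordinates of $5,6,7,8$ are, in order,
$$\tfrac{4+4-8+4+1}{5}=1,\quad\tfrac{-8+1-8+4+1}{5}=-2,\quad\tfrac{1-2+4+1}{4}=1,\quad\tfrac{1-2+1+1}{4}=\tfrac14.$$
No first coordinate changes. For agent $5$, for instance, the average is $(-\frac54-\frac14+\frac14)/5=-\frac14$. This proves the claim.

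Agents $5$ and $6$ are always neighbors at distance at least $1/2$, so $\tau_\delta=\infty$. The edge between $2$ and $5$ appears and disappears in every round. In the limit, agent $1$ sees agent $5$, so the limit is not steady.

Finally, multiply all first coordinates by $1-\eta$. For small $\eta>0$, the profiles up to time $t_0$ are unchanged, no distance up to that time equals $1$, and agents $5$ and $6$ remain more than $\delta$ apart. These strict inequalities persist on a neighborhood of the new initial state.
\end{proof}

\begin{lemma}[{\cite{mhk}; see \cite[Lemma 1]{nd}}]\label{energy}
Let $Z(t)=\sum_{i,j}\min\{\norm{x_i(t)-x_j(t)}^2,1\}$. Then $Z(t)-Z(t+1)\ge4\sum_i\norm{x_i(t+1)-x_i(t)}^2$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{line}]
We follow the leftmost agent, as in \cite{bbcn}. Put $\rho=\min\{\delta,1/(2n)\}$ and $\eta=(1-\gamma)\rho/(2n)$. Call a round \emph{quiet} if no agent moves by more than $\eta$. By Lemma \ref{energy}, at most $n^2/(4\eta^2)$ rounds are not quiet. On the line, components never merge, because each stays in its own convex hull. So there are fewer than $n$ rounds in which a component splits. It suffices to show that a component $C$ of diameter greater than $\delta$ at the start of a quiet round splits during that round.

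Say the leftmost agent of $C$ starts the round at $0$. If it sees an opinion $y$ at its turn, then it moves by at least $(1-\gamma)y/n$, so $y\le\rho/2$. Let $A$ be the set of agents that it sees at its turn. Each agent moves once in the round, by at most $\eta\le\rho/2$. Hence, throughout the round, $A$ lies in $[0,\rho]$ and $C\setminus A$ lies to the right of $1-\rho$. The set $C\setminus A$ is nonempty since $\rho\le\delta$.

An agent of $A$ that saw an agent of $C\setminus A$ at its turn would move by at least $(1-\gamma)(1-n\rho)/n>\eta$. So the agents of $A$ average only over $A$, and the one that starts rightmost is still rightmost in $A$ at its turn. At that time it sees nobody in $C\setminus A$, so $C$ has split.
\end{proof}

We now prepare the proof of Theorem \ref{main}. Each agent will stay near a \emph{rest position}, and its displacement will be described by a scale $\lambda$ that is divided by $4$ in each round. When two rest positions are at distance exactly $1$, we use the identity
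\begin{equation}\label{dist}
\norm{u+\lambda z+\lambda^2w}^2=1+\lambda^2\big(\norm z^2+2\ip uw\big)+2\lambda^3\ip zw+\lambda^4\norm w^2,
\end{equation}
valid when $\norm u=1$ and $u\perp z$. One agent, the head, will store the state of a counter machine at order $\lambda$ and the counters at order $\lambda^2$. The term of order $\lambda^3$ in \eqref{dist} will test a counter for zero.

A \emph{fresh} vector is a rational vector supported on new coordinates. By the four-square theorem, its squared length can be any positive rational. The following device moves one agent along a prescribed path.

\begin{definition}
Let $b,z,w$ be vectors and $L>4\norm z$. Let $\nu,g',\phi_1,\ldots,\phi_7$ be orthogonal to $b,z,w$ and to each other, with $\norm\nu=\norm{g'}=1$ and $\norm{\phi_i}^2=1-(3/56)^2$. Put $\hat w=w+\frac76L^2\nu$. The \emph{driver} with data $(b,z,w)$ and axis $\nu$, at scale $\lambda$, consists of
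\begin{itemize}
\item a \emph{port} at $b+4\lambda z+16\lambda^2\hat w$ and a \emph{middle} at $o=b-\frac34\nu$,
\item for each $i\le7$ and each sign, a pair of \emph{sources}, the first at $b+\psi-8\lambda\zeta$ and the second at $b+\psi+4\lambda\zeta$, where $\psi=\frac3{56}\nu\pm\phi_i$ and $\zeta=\frac67z\pm Lg'$, and
\item the reflections in $o$ of these sources and of the port. The reflection of the port is the \emph{twin}.
\end{itemize}
The sources update first, with the first of each pair before the second. The port, the twin and the middle follow in this order. The rest positions are those at $\lambda=0$.
\end{definition}

\begin{lemma}\label{driver}
For all small $\lambda>0$, a round in which no agent of a driver sees an outside agent at its turn takes the driver from scale $\lambda$ to scale $\lambda/4$. At their turns, the sources see only their own pair, while the port and the twin each see themselves, the middle, and the second source of each of their own $14$ pairs.
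\end{lemma}

\begin{proof}
The rest distance is $0$ within a pair, $3/4$ from the middle to the port and to the twin, and $1$ from the port or the twin to its own sources. All other rest distances exceed $1$. By \eqref{dist}, the squared distance from $b+\psi+\mu\lambda\zeta$ to the initial position of the port is
$$1+\lambda^2\Big((\mu^2-2)L^2+\big(\tfrac67\mu-4\big)^2\norm z^2\Big)+O(\lambda^3).$$
This exceeds $1$ for $\mu=-8,4,-2$, and is less than $1$ for $\mu=1$. So the sources do not see the port at their turns, and each pair moves from $\mu=(-8,4)$ to $\mu=(-2,1)$. The port then sees the $16$ agents listed. As $\sum\psi=\frac34\nu$ and $\sum\zeta=12z$, it moves to $b+\lambda z+\lambda^2\hat w$. The reflected agents behave symmetrically, so the middle stays at $o$.
\end{proof}

\begin{lemma}\label{clique}
In the cyclic HK model, if $m$ agents have diameter at most $1$ and never again see anyone else, then their diameter tends to $0$.
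\end{lemma}

\begin{proof}
In a round, each new opinion is a convex combination of the old ones, with weight at least $1/m$ on that of the last agent. So the diameter shrinks by a factor of at most $1-1/m$ per round.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We use Minsky's theorem \cite[Chapter 14]{min}: there is a two-counter machine for which the set of initial values $c\in\mathbf N^2$ leading to a halt is undecidable. Each instruction halts, or increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome. We construct a computable map from $c$ to a rational initial state such that $\tau_\delta<\infty$ exactly when the machine halts. All parameters below are rational.

\medskip\noindent\emph{Step 1: states and arrows.}
Split each instruction into two \emph{rules}, with guards $c_j=0$ and $c_j>0$, where $j$ is the counter that the instruction uses (take $j=1$ for a halt). A rule $l$ adds a vector $v_l$ of length at most $1$ to $c$. Unless it is a halting rule, it has two successors, namely the rules of the next instruction. Add a starting rule, with an arbitrary guard, whose successors are the rules of the first instruction. Number the rules $l=1,2,\ldots$, with the starting rule first.

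A halting rule $l$ has one \emph{halting state} $(l,0)$. Any other rule $l$ has \emph{states} $(l,0),\ldots,(l,l)$ and the following \emph{arrows} $r$:
\begin{itemize}
\item unguarded arrows $(l,i)\to(l,i+1)$ for $i<l$, with $v_r=0$, and
\item for each successor $l'$, an arrow $(l,l)\to(l',0)$ with the guard of $l'$ and with $v_r=v_{l'}$.
\end{itemize}
For each $c$, exactly one arrow out of a nonhalting state is enabled. Starting at $(1,0)$, following enabled arrows and adding $v_r$ to $c$ reproduces the run of the machine. For a state $q=(l,i)$, put
$$m_q=\begin{cases}8,&i<l,\\2^{l+4},&i=l,\end{cases}\qquad\theta_q=\frac1{m_q-4},\qquad\omega_q=2^i.$$
Along every arrow $q\to q'$ we have
\begin{equation}\label{omega}
m_q\omega_{q'}=16\omega_q.
\end{equation}
The head will see $m_q$ agents when it is in state $q$.

\medskip\noindent\emph{Step 2: placing the states.}
We work in $\mathbf R^3\times\mathbf R^2$ and identify $c$ with $(0,0,0,c)$. Put $\xi_{(l,i)}=(5/2)^i\xi_{(l,0)}$, where the positive numbers $\xi_{(l,0)}$ grow so fast that any two of the $\xi_q$ differ by at least $3$. Let $y_{(l,0)}\in\mathbf R^2$ be the $j$th unit vector if the guard of $l$ is $c_j>0$, and its negative if the guard is $c_j=0$. Put $y_{(l,i)}=0$ for $i>0$. For a large $M$, define
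$$Y_q=\big(M+\tfrac43\theta_q^2,\,-2\theta_q,\,\xi_q,\,y_q\big),\qquad B=(0,M,0,0),$$
and for an arrow $r:q\to q'$ define
\begin{equation}\label{X}
X_r=\theta_q\big(\tfrac14m_qY_{q'}-Y_q-B\big).
\end{equation}
We claim that, for large $M$,
\begin{equation}\label{near}
\norm{X_r-Y_q}<\norm{X_r-Y_p}\quad\text{for all states }p\ne q.
\end{equation}
Indeed, $X_r-Y_q=-M(\frac34,\theta_q,0,0)+O(1)$ as $M\to\infty$, and $Y_p-Y_q$ does not depend on $M$. Therefore
$$\norm{X_r-Y_p}^2-\norm{X_r-Y_q}^2=2M(\theta_p-\theta_q)^2+O(1),$$
which settles the case $m_p\ne m_q$. Otherwise $m_p=m_q=8$, and $Y_p$ and $Y_q$ agree in the first two coordinates. In this case $r$ is unguarded, and the remaining coordinates of $X_r$ are $(\xi_q,-y_q/4)$. This point is within $5/4$ of $(\xi_q,y_q)$ and at least $3$ away from $(\xi_p,y_p)$. So \eqref{near} holds, and we fix $M$.

If $r$ is guarded, then $y_q=0$, and \eqref{X} gives
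\begin{equation}\label{test}
\ip{X_r-Y_q}c=\sigma_r\kappa_rc_j,\qquad\kappa_r=\theta_qm_q/4>0,
\end{equation}
where $\sigma_r=1$ for the guard $c_j>0$ and $\sigma_r=-1$ for the guard $c_j=0$.

\medskip\noindent\emph{Step 3: the agents.}
There will be a \emph{group} of $n_r=m_q-4$ ports for each arrow $r:q\to q'$, and an extra group $r=0$ of $n_0=2$ ports. Put $X_0=B/2$ and $a_r=3/(8n_r)\le3/16$. Choose numbers $R_r$ as follows:
\begin{itemize}
\item $R_r=\norm{X_r-Y_q}^2$ if $r$ is a guarded arrow,
\item $\norm{X_r-Y_q}^2<R_r<\min_{p\ne q}\norm{X_r-Y_p}^2$ if $r$ is an unguarded arrow, and
\item $R_0>\max_p\norm{X_0-Y_p}^2$.
\end{itemize}
Write $C_{r,p}=\norm{4X_r-Y_p}^2-16R_r$. Choose $D>0$, and then $D^*$, so large that for all groups $r$ and states $p$,
\begin{equation}\label{D}
C_{r,p}+30a_rD>0,\qquad C_{r,p}+32a_rD-2a_rD^*<0,\qquad\norm{Y_p}^2<2D^*.
\end{equation}
Take fresh unit vectors $e,h,g$, and put $H=\frac34e$. Define
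$$W_q(c)=\omega_qc+\begin{cases}De,&q\text{ nonhalting},\\D^*(e+h),&q\text{ halting}.\end{cases}$$
Put $V_0=0$, and for $r:q\to q'$ put
\begin{equation}\label{V}
V_r=\theta_q\big(\tfrac1{16}m_qW_{q'}(c+v_r)-W_q(c)\big).
\end{equation}
By \eqref{omega}, this vector does not depend on $c$.

Divide each group $r$ into couples, and give each couple its own fresh vector $f$ with $\norm f^2=1-a_r^2$. The two members of the couple are the ports of drivers with data $(H+u,z,w)$ and axis $\pm\nu$, where
$$u=a_re\pm f,\qquad z=X_r\pm g,\qquad w=V_r\pm(\beta_rf+\beta_r'g),$$
and all four signs agree. The fresh vectors $\nu,g',\phi_i$ and a large $L$ are common to all drivers. The number $\beta_r$ is determined by
\begin{equation}\label{beta}
2\ip uw=2a_rD-R_r-1,
\end{equation}
which is the same equation for both signs. For a guarded arrow $r$ out of $q$, put
\begin{equation}\label{betap}
\beta_r'=\tfrac12\sigma_r\kappa_r\omega_q-\ip{X_r-Y_q}{V_r-De},
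\end{equation}
and otherwise put $\beta'_r=0$. The signed terms cancel within each couple, so over the group $r$,
\begin{equation}\label{sums}
\sum u=\tfrac38e,\qquad\sum z=n_rX_r,\qquad\sum\hat w=n_rV_r.
\end{equation}

The \emph{configuration} $(q,c,\lambda)$ consists of the following agents, listed in their order of updating:
\begin{enumerate}
\item all the drivers, at scale $\lambda$,
\item a \emph{trap} of $T$ agents at $H+h$,
\item the \emph{head} at $H+\lambda Y_q+\lambda^2W_q(c)$,
\item the images under $x\mapsto-x$ of all the preceding agents, in the same order, and
\item the \emph{center} at $0$.
\end{enumerate}
Fix a sufficiently small $\eta>0$, and then $T\ge(3+2n')/\eta$, where $n'$ is the number of agents outside the two traps. This fixes $n$ and $d$. From now on, implied constants do not depend on $c$, $\eta$ or $T$.

For the input $c^0$, start from $((1,0),c^0,\lambda_0)$ with $\lambda_0=\eta/(1+c_1^0+c_2^0)^2$. In round $k=0,1,\ldots$ of the simulation we will have $\lambda=4^{-k}\lambda_0$ and $\norm c\le\norm{c^0}+k$. Since $(1+k)^2\le4^k$, this gives
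\begin{equation}\label{small}
\lambda(1+\norm c)^2\le\eta.
\end{equation}
In particular, all agents are within $O(\eta)$ of their rest positions.

For each port, let $\Omega_u$ be the set of points $H+\chi u+v$ with $\frac{16}{17}\le\chi\le1$ and $v$ in the span of $\nu,\phi_1,\ldots,\phi_7$. It contains the rest positions of that driver. We have the following separation:
\begin{quote}
$(*)$ The sets $\pm\Omega_u$ and the points $\pm(H+h)$ and $0$ are pairwise at distance at least $6/5$.
\end{quote}
Indeed, the vectors $\pm f$ of two ports are orthogonal or opposite, so the squared distance between their sets is at least $2(\frac{16}{17})^2(1-(\frac3{16})^2)$. The squared distance from $\Omega_u$ to $0$ or to $H+h$ is at least $(\frac{16}{17})^2+\frac9{16}$, and $\norm{H+h}=\frac54$. Finally, $\Omega_u$ and $H+h$ have $e$-coordinate at least $\frac34$, which separates them from all the mirror images.

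The rest position $H$ of the head is at distance $3/4$ from the center, $1$ from the ports and the trap, and at least $5/4$ from all other rest positions. The two mirror halves thus interact only through the center. They evolve symmetrically and the center stays at $0$, so we follow only the first half.

\medskip\noindent\emph{Step 4: one round of the simulation.}
Consider the configuration $(p,c,\lambda)$ and write $W=W_p(c)$. By \eqref{small}, the sign of a squared distance minus $1$ in \eqref{dist} is that of the first of the coefficients of $\lambda^2$ and $\lambda^3$ that is nonzero. This is because, in each case below, that coefficient is bounded away from $0$ uniformly in $c$.

At the turn of a port in group $r$, its position relative to the head is $u+\lambda(4z-Y_p)+\lambda^2(16\hat w-W)$. By \eqref{beta}, the coefficient of $\lambda^2$ is
$$C_{r,p}+32a_rD-2\ip uW.$$
For the trap and the head, the coefficient is $\norm{Y_p}^2-2\ip hW$, and $Y_p\ne0$. By \eqref{D}, both coefficients are positive if $p$ is nonhalting and negative if $p$ is halting.

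Suppose that $p$ is nonhalting. Then no port sees the head at its turn, so Lemma \ref{driver} applies to all drivers, and the trap does not move. At the turn of the head, a port in group $r$ has relative position $u+\lambda(z-Y_p)+\lambda^2(\hat w-W)$. By \eqref{beta}, the coefficient of $\lambda^2$ is now
$$\norm{X_r-Y_p}^2-R_r.$$
By \eqref{near}, it is positive for arrows that do not start at $p$. It is negative for $r=0$ and for an unguarded arrow out of $p$. It vanishes for a guarded arrow out of $p$, and then \eqref{test} and \eqref{betap} give
$$\ip{z-Y_p}{\hat w-W}=\ip{X_r-Y_p}{V_r-W}+\beta_r'=\sigma_r\kappa_r\omega_p\big(\tfrac12-c_j\big).$$
This is negative when the guard holds and positive when it fails.

Hence the head sees exactly $m_p$ agents: itself, the center, the group $0$, and the group of the enabled arrow $r:p\to p'$. By \eqref{sums}, the sum of their opinions is
$$m_pH+\lambda(Y_p+B+n_rX_r)+\lambda^2(W+n_rV_r).$$
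By \eqref{X} and \eqref{V}, the head moves to $H+\frac\lambda4Y_{p'}+\frac{\lambda^2}{16}W_{p'}(c+v_r)$. So the round ends in the configuration $(p',c+v_r,\lambda/4)$.

During such a round, the center sees both heads, which are $\frac32+O(\eta)$ apart. Therefore $\tau_\delta$ is at least the number of arrows followed before a halting state is reached. In particular, $\tau_\delta=\infty$ if the machine does not halt.

\medskip\noindent\emph{Step 5: collapse after halting.}
Suppose that a round starts with $p$ halting. In a driver with data $(b,z,w)$ and axis $\nu$ (the other sign is the same), write $[\xi,\chi]$ for the point $b-\xi\nu-\chi u$. The positions below hold up to $O(\eta)$, and by $(*)$ different drivers do not interact.

In this round, each port sees the head in addition to its usual $16$ agents, so it moves to $[0,\frac1{17}]$. The sources and the twin move as in Lemma \ref{driver}. The middle sees the port and the twin, and moves to $[\frac34,\frac1{51}]$.

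Each agent of the trap sees the head and the trap, and nobody else. If $\rho_i$ is the length of the move of the $i$th one, then $\rho_i\le(1+\sum_{j<i}\rho_j)/(T+1)$. By induction $1+\sum_{j\le i}\rho_j\le(1+\frac1{T+1})^i\le3$, so $\rho_i\le3/T$. By convexity, the trap remains within distance $1$ of the head. The head then averages over the trap and at most $n'$ other agents, all within $2$ of $H+h$. It lands within $(3+2n')/T\le\eta$ of $H+h$. Now the head and the trap form a set of diameter $O(\eta)$, and the center is isolated.

In the next round, the port is at squared rest distance $1+17^{-2}$ from its sources, so neither sees the other. The port sees only itself and the middle, and moves to $[\frac38,\frac2{51}]$. The twin and its sources begin this round in their regular positions. Thus its sources do not see it at their turns, and it sees its usual $16$ agents. Of these, only the middle is displaced, so the twin moves to $[\frac32,\frac1{816}]$. The middle then sees both and moves to a point with $\xi=\frac78$. All three are now within $O(\eta)$ of the rectangle
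$$Q=\big\{[\xi,\chi]:0\le\xi\le\tfrac32,\ \tfrac1{816}\le\chi\le\tfrac1{17}\big\}\subset\Omega_u.$$
The squared distance from $Q$ to the rest position of any source of this driver is at least $1+816^{-2}$.

Consider the triples (port, twin, middle), the pairs of sources, the two traps with their heads, and the center. By the last estimate and $(*)$, the convex hulls of these sets are more than $1$ apart. Hence the sets never interact again. In the following round, each port moves to $\xi=\frac58$, after which its triple has diameter at most $\frac78+\frac1{17}+O(\eta)<1$. Lemma \ref{clique} now applies to each of the sets, so $\tau_\delta<\infty$.

\medskip
We have shown that $\tau_\delta<\infty$ exactly when the machine halts on $c^0$, which proves (1). If $F$ were as in (2), then by Step 4 we could decide halting by following $F(x(0))$ arrows. This proves (2).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{future}]
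We use three columns of three agents, with first coordinates $-1$, $0$ and $1$. The outer columns belong to $K_1$ and the inner column to $K_2$. Each column has a leader and two mates. Agents in adjacent columns see each other exactly when their heights (second coordinates) agree.

Fix a rational $0<\theta\le\gamma/10$. Put $g_t=\theta^{t+3}$ if $U_t=K_1$, and $g_t=0$ otherwise. We prescribe a height $y_t$ for both outer leaders and a height $y_t+g_t$ for the inner leader, with $y_0=0$. If $U_t=K_1$, the outer leaders rise by $g_t-g_{t+1}$. If $U_t=K_2$, the inner leader rises by $g_{t+1}$.

Almost surely, each column updates infinitely often. At its update number $j=0,1,\ldots$, its leader has to rise by a rational $\Delta_j\in[0,\theta^{j+3}]$. Put $(m,\kappa)=(3,\sqrt2)$ for an outer column and $(m,\kappa)=(5,\sqrt3)$ for the inner one. We prescribe that, before this update, the heights of the mates relative to their leader are
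$$\kappa\theta^{j+1}+m\Delta_j\qquad\text{and}\qquad-\kappa\theta^{j+1}.$$

We check that these positions obey \eqref{model}. Each column has diameter less than $1$. Since $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbf Q$, the mates see only their own column. At its updates, an outer leader sees only its column, while the inner leader also sees both outer leaders, at its own height. In either case the leader sees $m$ agents, and $\alpha=0$ moves it straight up by $\Delta_j$.

Measured from the mean of the column before the update, the old height of a mate has absolute value at least $\kappa\theta^{j+1}$. Its prescribed new height is within $2\theta^{j+3}$ of $\pm\kappa\theta^{j+2}$, with the same sign as the old one. The ratio of new to old lies in $[0,2\theta]$, and we take it as the degree of stubbornness.

Whenever $U_t=K_2$, the three leaders lie in a component of diameter at least $2$. Far away, add a second copy with the roles of $K_1$ and $K_2$ exchanged. Then at every time some component has diameter at least $2$.

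The prescribed initial state depends on the schedule, but takes only countably many values. Fix a value of positive probability as $x(0)$. Use the construction when this value occurs, and otherwise put $\alpha_i(t)=0$ for $i\in U_t$.
\end{proof}

\section{Conclusion}
Simultaneous updates and independent random updates both give polynomial clustering times in the HK model. The cyclic order gives a polynomial time on the line, can prevent clustering in the plane, and makes clustering undecidable in some fixed dimension. Thus Theorem \ref{li} does not extend to cyclic or Markov schedules, nor to stubbornness that anticipates the schedule.

Our examples are finely tuned, and the opinions in them do converge. What fails is the formation of separated clusters. We leave open whether undecidability already occurs in the plane, and how long the cyclic model takes from a random initial state.

\end{document}
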